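# One Artificial Observation Suffices: The Exact Amount of Optimism in Bayesian Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Myopic algorithms for Bayesian Reinforcement Learning (RL) replace planning over future beliefs with optimism. Their analyses require an amount of optimism that grows with the horizon, so in practice the amount is tuned by hand and the guarantee is lost. In this paper, we determine exactly how much optimism is needed. For independent Dirichlet priors, we show that adding *one* artificial transition to an ideal state, for each state-action pair, gives an upper bound on the Bayes-optimal value. One artificial transition to a worthless state gives a lower bound. Both bounds hold with certainty, for every belief, state space and discount factor $\gamma$. The smallest valid weight of the ideal transition is exactly $\gamma$. It is exactly $\gamma/(1-\gamma)$ if artificial transitions must lead to real states, and exactly $d-1$ if a distribution with $d$ outcomes is shared among state-action pairs. As a consequence, an algorithm with no parameter to tune is $\epsilon$-close to Bayes-optimal on all but $\tilde O(|S||A|/(\epsilon(1-\gamma)^2))$ steps. We also extend this guarantee to misspecified priors, and we relate standard Bayesian planning to the simplified planning of Kawaguchi and Araya-López.

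## Categories and Subject Descriptors

I.2.6 [Artificial Intelligence]: Learning

## General Terms

Algorithms, Theory

## Keywords

Bayesian Reinforcement Learning, Optimism, Artificial Observations, Sample Complexity

## 1. INTRODUCTION

A Bayes-optimal agent balances exploration and exploitation by planning over everything it may come to believe [1]. Such planning is rarely feasible. A popular substitute is to freeze the current belief, make the resulting model optimistic, and solve it as an ordinary Markov Decision Process (MDP). Bayesian Exploration Bonus (BEB) [2], Bayesian Optimistic Local Transitions (BOLT) [3] and Probably Optimistic Transition (POT) [4] all work in this way.

The central question for this approach is how much optimism can stand in for all future learning. The existing answers count the observations that the agent might make within its horizon, and grant them to it in advance. BOLT grants a full horizon of favorable observations. POT grants only as many as are probable, but its guarantee then refers to a weaker kind of Bayesian planning. Both answers are far from practice. In the standard chain problem, the theory of BOLT asks for about 150 artificial observations [3], while the best number found by tuning is 1.4 [4]. The authors of BOLT expected optimism to hold for much smaller parameters than they could justify.

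In this paper, we show that the number of artificial observations need not grow with the horizon at all. A single one suffices, provided that it leads to an ideal state. More precisely, we obtain the following results.

- The Bayes-optimal value lies between the values of two ordinary MDPs, each of which differs from the mean model by one observation per state-action pair (theorem 1).
- We find the exact amount of optimism required by this model, by BOLT, and by tied Dirichlet priors, and the amount required by BEB up to a factor $4/\gamma$ (theorems 1, 3, 4 and 5, summarized in table 1).
- The resulting algorithm needs no tuning, and its sample complexity is lower than the bounds known for BEB, BOLT and POT (theorem 2).

We first review the myopic approach. We then present the algorithm and its properties. Finally, we solve two chain problems exactly to show that the thresholds cannot be lowered.

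## 2. BACKGROUND

We consider an MDP with finite state and action sets $S$ and $A$, unknown transition probabilities $P$, known rewards $R(s,a,s')\in[0,1]$, and discount factor $0<\gamma<1$. Throughout, we write

$$H=\frac1{1-\gamma},\qquad\text{so that } 1+\gamma H=H .$$

All values lie in $[0,H]$. Earlier papers truncate planning after about $H\ln(H/\epsilon)$ steps, and we denote that truncation horizon by $T$. We write $u_+=\max(u,0)$ and $(u)_k=u(u+1)\cdots(u+k-1)$.

### 2.1 Bayesian Reinforcement Learning

Unless stated otherwise, a belief $b$ is a Flat-Dirichlet-Multinomial (FDM). That is, the rows $P(\cdot|s,a)$ are independent Dirichlet vectors with real counts $\alpha(s,a,s')\ge0$ and totals $n(s,a)>0$. A zero count declares a transition impossible.

When the pair $(s,a)$ is clear, we write $\alpha_j=\alpha(s,a,j)$ and $n=n(s,a)$. We write $b^j$ for the belief obtained by adding one to $\alpha_j$. The Bayes-optimal value satisfies

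$$V^*(b,s)=\max_a\sum_j\frac{\alpha_j}{n}\Big(R(s,a,j)+\gamma V^*(b^j,j)\Big).\tag{1}$$

An algorithm $\mathcal A$ maps $(b,s)$ to an action. Its Bayesian value $V^{\mathcal A}$ satisfies equation (1) with that action in place of the maximum. Its sample complexity is the number of steps $t$ at which $V^{\mathcal A}(b_t,s_t)<V^*(b_t,s_t)-\epsilon$.

Kawaguchi and Araya-López [4] introduced Probably Upper Bounded belief-based (PUB) Bayesian planning. A PUB planner stops adding imagined observations of a transition once their number reaches a cap. We cover every choice of caps with the following definition. A *selective* planner draws each imagined transition from the mean of its current counts. After each one, a given rule, which may depend on the whole imagined history, decides whether the count is incremented. We denote the optimal expected return of this process by $V^*_{\rm sel}(b,s)$. The relationship between PUB planning and standard Bayesian planning was left open in [4].

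### 2.2 Myopic Approach with Optimism

We call a myopic model *optimistic* if its optimal value is at least $V^*(b,s)$ for every problem, belief and state with the given discount factor.

BEB adds the bonus $\beta/(n+1)$ to the rewards of the mean model. Its analysis takes $\beta=2T^2$ and gives sample complexity $\tilde O(|S||A|H^6/\epsilon^2)$ [2, 3]. BOLT adds to each pair $\eta$ artificial observations of the most favorable next state. Its analysis takes $\eta=T$ and gives $\tilde O(|S||A|H^4/\epsilon^2)$ [3]. POT replaces $\eta$ by an adaptive number $\theta$, which is at least of order $\sqrt T$ in its analysis. The stated bound is $\tilde O(|S||A|\theta^2H^2/\epsilon^2)$, relative to PUB planning [4]. To our knowledge, BOLT's is still the best published bound relative to standard Bayesian planning with FDMs (see also [5, 6]).

The device of an ideal state is old. It appears in R-max [7], and the Optimistic Initial Model (OIM) algorithm of Szita and Lőrincz [8] gives each pair one artificial transition to it. OIM aims at optimality in the true MDP (PAC-MDP), and its analysis inflates the ideal reward to order $H^3/\epsilon$. Bayes-UCBVI [9] combines such transitions with posterior quantiles to bound regret. These works do not compare their models with the Bayes-optimal value. Dimitrakakis [10] bounds that value by averaging over MDPs drawn from the belief.

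Three other ideas are related to ours. Walley's imprecise Dirichlet model [11] obtains upper and lower expectations from a hidden observation. For uncontrolled random walks in a Dirichlet environment, Enriquez and Sabot [12] bound certain averaged transition probabilities by shifting the counts by one. Our lemma 1 is a statement about stability under one additional sample, in the spirit of [13].

## 3. ALGORITHM: ONE IDEAL TRANSITION

Give each pair an artificial observation of weight $\eta>0$, which yields the largest possible return $H$. The optimal values of this model satisfy

$$\overline Q_b(s,a)=\frac{\eta H+\sum_j\alpha_j\big(R(s,a,j)+\gamma\overline V_b(j)\big)}{n+\eta},\qquad \overline V_b(s)=\max_a\overline Q_b(s,a).\tag{2}$$

The algorithm One Ideal Transition (OIT) takes an action that maximizes $\overline Q_b(s,\cdot)$, breaking ties in a fixed order. It then updates its belief by Bayes' rule and solves equation (2) again. It never stops updating. **The default is $\eta=1$.** We keep $\eta$ in the notation in order to locate the exact threshold.

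OIT is OIM with prior counts and without the inflated reward, so our contribution lies in the analysis. Each decision requires solving one ordinary MDP, which we assume is done exactly.

We also use a pessimistic model. Its values $\underline Q_b$ and $\underline V_b$ are defined by equation (2) with the term $\eta H$ replaced by $0$.

### 3.1 Theoretical Properties of the Algorithm

The usual argument says that one observation changes a transition row by about $1/n$, and hence changes values by about $H^2/n$. This overcounts. A surprising observation matters greatly only if the agent often returns to the same pair. But a successor from which the agent often returns has nearly the same value as the pair itself, so it cannot be very surprising. We first make this precise.

### 3.1.1 The Effect of a Single Observation

It is convenient to treat both models together. Fix $z\in[0,H]$, and let $\operatorname{opt}$ stand for either $\max$ or $\min$. Define

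$$(\mathcal T_bQ)(s,a)=\frac{\eta z+\sum_k\alpha_k\big(R(s,a,k)+\gamma\operatorname{opt}_{a'}Q(k,a')\big)}{n+\eta}.$$

This operator is a monotone contraction that preserves the range $[0,H]$. Let $Q_b$ be its fixed point, and let $V_b(s)=\operatorname{opt}_aQ_b(s,a)$. Iterating the operator gives the comparison principle

$$Q\le\mathcal T_bQ\ \Rightarrow\ Q\le Q_b,\qquad Q\ge\mathcal T_bQ\ \Rightarrow\ Q\ge Q_b.\tag{3}$$

**Lemma 1** (Stability). *Fix $b$ and $(s,a)$, and let $q=Q_b(s,a)$. Then*

$$\sum_j\alpha_j\big\|(Q_b-Q_{b^j})_+\big\|_\infty\le q,\qquad \sum_j\alpha_j\big\|(Q_{b^j}-Q_b)_+\big\|_\infty\le H-q .$$

*In particular, one observation changes the whole table $Q_b$ by at most $H/n$ in expected maximum norm.*

*Proof.* Let $x_k=R(s,a,k)+\gamma V_b(k)$. The fixed point equation at $(s,a)$ reads

$$\eta(z-q)+\sum_k\alpha_k(x_k-q)=0.\tag{4}$$

Let $g_k=(q-x_k)_+$ and $G=\sum_k\alpha_kg_k$. For each $j$ with $\alpha_j>0$, set $\kappa_j=g_j/(G+g_j)$, with $\kappa_j=0$ if $g_j=0$. Then $0\le\kappa_j\le1$ and $\sum_j\alpha_j\kappa_j\le1$.

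Fix such a $j$ and define, for $u\ge0$,

$$\phi(u)=u-\kappa_j\min(u,q).$$

The function $\phi$ is convex, its slopes lie in $[0,1]$, and $\phi(0)=0$. Hence $\phi$ commutes with $\operatorname{opt}$, and for $r,u\ge0$,

$$\phi(r+\gamma u)\le r+\phi(\gamma u)\le r+\gamma\phi(u).\tag{5}$$

Let $F=\phi\circ Q_b$. We claim that $F\le\mathcal T_{b^j}F$.

At any pair other than $(s,a)$, the counts are unchanged. There, $Q_b$ is a weighted average of $z$ and of terms of the form $R+\gamma V_b(k)$. Jensen's inequality, followed by $\phi(z)\le z$ and inequality (5), proves the claim at that pair.

At $(s,a)$, we use $\phi(x_k)-\phi(q)=x_k-q+\kappa_jg_k$ and $\phi(q)\le q$. By (5) and then (4),

$$\begin{aligned}
(n+\eta+1)\big(\mathcal T_{b^j}F-F\big)(s,a)
&\ge\eta\big(z-\phi(q)\big)+\sum_k\alpha_k\big(\phi(x_k)-\phi(q)\big)+\phi(x_j)-\phi(q)\\
&\ge\kappa_jG+(x_j-q)+\kappa_jg_j\\
&\ge\kappa_j(G+g_j)-g_j=0 .
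\end{aligned}$$

This proves the claim. By (3), we have $Q_{b^j}\ge F\ge Q_b-\kappa_jq$ at every pair. Summing with the weights $\alpha_j$ gives the first inequality.

For the second, replace $R$ by $1-R$ and $z$ by $H-z$, and exchange $\max$ and $\min$. Since $1+\gamma H=H$, the new fixed point is $H-Q_b$ for every belief $b$. The first inequality for this new problem is the second inequality for the original one. □

### 3.1.2 Optimism

The artificial observation shifts a backup by just enough to pay for the change bounded in lemma 1.

**Lemma 2.** *Let $\eta\ge\gamma$. Fix $b$ and $(s,a)$, and for each $j$ let $c_j$ be either $b$ or $b^j$. Then*

$$\overline Q_b(s,a)-\frac{\eta H}n\ \le\ \sum_j\frac{\alpha_j}n\Big(R(s,a,j)+\gamma\overline V_{c_j}(j)\Big)\ \le\ \overline Q_b(s,a),\tag{6}$$

$$\underline Q_b(s,a)\ \le\ \sum_j\frac{\alpha_j}n\Big(R(s,a,j)+\gamma\underline V_{c_j}(j)\Big)\ \le\ \underline Q_b(s,a)+\frac{\eta H}n.\tag{7}$$

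*Proof.* Take $\operatorname{opt}=\max$ and $z\in\{H,0\}$, and let $\Sigma$ be the corresponding middle expression. Equation (4) gives $\sum_j\alpha_jx_j=nq+\eta(q-z)$. Therefore

$$n(\Sigma-q)=\eta(q-z)+\gamma\sum_j\alpha_j\big(V_{c_j}(j)-V_b(j)\big).$$

By lemma 1, the last sum lies in $[-q,H-q]$, whichever of its terms are set to zero by the choice $c_j=b$. For $z=H$, it follows that

$$-\eta H\le-\eta(H-q)-\gamma q\le n(\Sigma-q)\le-(\eta-\gamma)(H-q)\le0 .$$

For $z=0$, it follows that

$$0\le(\eta-\gamma)q\le n(\Sigma-q)\le\eta q+\gamma(H-q)\le\eta H.\qquad\square$$

We can now state the main result.

**Theorem 1** (One observation suffices). *Let $\eta\ge\gamma$, for example $\eta=1$. For every FDM belief $b$ and every state $s$,*

$$\underline V_b(s)\le V^*(b,s)\le\overline V_b(s).$$

*The same bounds hold for $V^*_{\rm sel}(b,s)$, for every selective planner. If every total count is at least $n_{\min}$, then*

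$$\overline V_b(s)-\underline V_b(s)\le\frac{\eta H^2}{n_{\min}+\eta H}.\tag{8}$$

*Proof.* Standard Bayesian planning is selective planning that never skips an update, so we treat the selective case. Let $(b_t,s_t)$ be the imagined process, and let $r_t$ be its rewards.

Under any policy, the right inequality of (6) shows that

$$\sum_{k<t}\gamma^kr_k+\gamma^t\,\overline V_{b_t}(s_t)$$

is a bounded supermartingale. Letting $t\to\infty$, the expected return is at most $\overline V_b(s)$.

Now take the policy that maximizes $\underline Q_{b_t}(s_t,\cdot)$ at each step. By the left inequality of (7), the same expression with $\underline V$ is a bounded submartingale. The expected return of this policy is thus at least $\underline V_b(s)$.

For (8), let $D$ be the largest entry of $\overline Q_b-\underline Q_b$, attained at a pair with total count $n$. Then $\overline V_b-\underline V_b\le D$. Subtracting the two defining equations gives $(n+\eta)D\le\eta H+n\gamma D$, so that $D\le\eta H^2/(n+\eta H)$. □

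Theorem 1 involves no failure probability and no truncation. It also gives a first answer to the question left open in [4]. Whatever its caps are, PUB planning has a value within the bound (8) of the standard Bayesian value.

### 3.1.3 Sample Complexity

Bound (8) needs all counts to be large, which may never happen. We now show that the interval is nevertheless narrow at almost every step that OIT takes. With $\mathcal A$ denoting OIT, define

$$\Delta(b,s)=\overline V_b(s)-\min\{V^{\mathcal A}(b,s),\,\underline V_b(s)\}\in[0,H].$$

If $\Delta(b,s)\le\epsilon$, then by theorem 1 the values $V^{\mathcal A}$, $V^*$, $V^*_{\rm sel}$ and $\underline V$ all lie in $[\overline V-\epsilon,\overline V]$. In that case OIT is $\epsilon$-optimal for both standard and PUB planning, and the two ordinary MDPs determine $V^*$ to within $\epsilon$.

**Lemma 3.** *Let $Y\in[0,1]$ and $v\ge0$ be numbers, and let $Y'\in[0,1]$ be random. If $Y\le v+\gamma EY'$, then*

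$$E[2-Y']\le(2-Y)\exp\Big(2v-\frac Y{2H}\Big).$$

*Proof.* We have $EY'\ge\gamma EY'\ge Y-v$. Hence

$$EY'=\gamma EY'+\frac{EY'}H\ge\Big(1+\frac1H\Big)(Y-v)\ge Y+\frac YH-2v .$$

Since $1\le2-Y\le2$, this gives $E[2-Y']\le(2-Y)\big(1+2v-Y/(2H)\big)$. Finally, $1+u\le e^u$. □

**Theorem 2.** *Run OIT with $\eta\ge\gamma$. Let $0<\epsilon\le H$ and $0<\delta<1$. Let $N_\epsilon$ be the number of steps with $\Delta(b_t,s_t)>\epsilon$, and set*

$$K=|S||A|\Big(1+\eta\ln\frac{12H^2}\epsilon\Big),\qquad\xi=\frac{\epsilon}{4H^2}.$$

*(a) If the true MDP is drawn from the prior, then with probability at least $1-\delta$,*

$$N_\epsilon\le\frac{4H^2}\epsilon\Big(6K+\ln\frac2\delta\Big).$$

*(b) Let the true MDP be fixed, with at most $B$ possible successors per pair. Suppose that each of these has prior count at least $\alpha_{\min}\in(0,1]$, and that every prior total is at most $n_0$. Set*

$$m=\Big\lceil\frac{2n_0}\xi+\frac2{\xi^2}\ln\frac{2^{B+3}|S||A|}{\xi^2\delta}\Big\rceil,\qquad\Lambda=|S||A|(B+n_0)\ln\frac{em}{\alpha_{\min}}.$$

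*Then with probability at least $1-\delta$,*

$$N_\epsilon\le\frac{4H^2}\epsilon\Big(6K+\Lambda+\ln\frac4\delta\Big).$$

*Proof.* Write $\Delta_t=\Delta(b_t,s_t)$, and let $n_t$ be the total count of the pair used at step $t$. Let $\hat E_t$ denote expectation over the next state under the mean of $b_t$.

*Step 1: a recursion.* OIT's action satisfies $\overline V_{b_t}(s_t)=\overline Q_{b_t}(s_t,a_t)$ and $\underline V_{b_t}(s_t)\ge\underline Q_{b_t}(s_t,a_t)$. We combine the left inequality of (6), the right inequality of (7), and the Bellman equation of $V^{\mathcal A}$. This gives

$$\Delta_t\le\frac{2\eta H}{n_t}+\gamma\hat E_t\Delta_{t+1}.$$

Since $0\le\Delta\le H$, we may replace $2\eta/n_t$ by $\min(1,2\eta/n_t)$, which is at most $u_t=3\eta/(n_t+\eta)$.

Let $Y_t=(\Delta_t-\epsilon/2)_+/H$. Subtracting $\epsilon/2$ and dividing by $H$, we obtain

$$Y_t\le\big(u_t-2\xi+\gamma\hat E_tY_{t+1}\big)_+.\tag{9}$$

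Let $v_t=u_t$ if $u_t>\xi$, and $v_t=0$ otherwise. Then $u_t-\xi\le v_t$.

If the current pair has been visited $k$ times before, then $u_t\le3\eta/(k+\eta)$, and $v_t=0$ unless $k+\eta<3\eta/\xi$. Comparing the sum over $k$ with an integral, each pair contributes at most $3+3\eta\ln(3/\xi)$ to $\sum_tv_t$. Also, every step counted by $N_\epsilon$ has $Y_t>\epsilon/(2H)$. On every trajectory, therefore,

$$\sum_tv_t\le3K,\qquad N_\epsilon\le\frac{2H}\epsilon\sum_tY_t.\tag{10}$$

*Step 2: proof of (a).* Here $\hat E_t$ is the true conditional expectation given the history. Inequality (9) gives $Y_t\le v_t+\gamma\hat E_tY_{t+1}$. By lemma 3,

$$\Phi_t=\frac{2-Y_t}2\,\exp\sum_{k<t}\Big(\frac{Y_k}{2H}-2v_k\Big)$$

is a nonnegative supermartingale with $\Phi_0\le1$. By Ville's maximal inequality, such a process stays below $1/\delta$ forever with probability at least $1-\delta$. On that event, $\sum_tY_t\le2H(6K+\ln(2/\delta))$. Together with (10), this proves (a).

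*Step 3: proof of (b).* Call a step *early* if its pair has been visited fewer than $m$ times before, and *late* otherwise. We may draw in advance an independent sequence of successors for each pair.

After $k\ge m$ samples, the prior has weight at most $\xi/2$ in the mean of the belief. Apply Hoeffding's inequality to each subset of the true support. It shows that the empirical distribution is farther than $\xi/2$ from the true row, in total variation, with probability at most $2^Be^{-k\xi^2/2}$. Summing over pairs and over $k\ge m$ gives at most

$$|S||A|\,2^B\,\frac4{\xi^2}\,e^{-m\xi^2/2}\le\frac\delta2 .$$

Let $\sigma$ be the first late step at which the mean row in use is farther than $\xi$ from the true row. This is a stopping time, and it is infinite with probability at least $1-\delta/2$.

Let $L_t$ be the product, over the early steps $k<t$, of the predicted probability of $s_{k+1}$ divided by its true probability. We claim that $\Phi_tL_t$, stopped at $\sigma$, is a supermartingale in the true MDP.

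- At an early step, the likelihood ratio turns the true expectation into $\hat E_t$, except that it drops some nonnegative terms. Step 2 then applies.
- At a late step before $\sigma$, the true conditional expectation $E_t$ satisfies $\hat E_tY_{t+1}\le E_tY_{t+1}+\xi$. So (9) gives $Y_t\le v_t+\gamma E_tY_{t+1}$, and lemma 3 applies directly.

Hence, with probability at least $1-\delta$, we have $\Phi_tL_t\le2/\delta$ for all $t$.

It remains to bound $1/L_t$. Consider one pair, with prior counts $\alpha_j$ and prior total $n$. Suppose that its early steps so far have produced successor $j$ exactly $k_j$ times, with $1\le k=\sum_jk_j\le m$. A multinomial probability is at most one, so $\prod_jP(j|s,a)^{k_j}\le\prod_jk_j!/k!$. The pair's factor in $1/L_t$ is therefore at most

$$\frac{(n)_k}{k!}\prod_{j:\,k_j\ge1}\frac{k_j!}{(\alpha_j)_{k_j}}\le(em)^{n_0}\Big(\frac m{\alpha_{\min}}\Big)^B.$$

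Here we used $(n)_k/k!\le\prod_{i\le k}(1+n/i)\le(ek)^n$ and $(\alpha_j)_{k_j}\ge\alpha_j(k_j-1)!$.

Thus $\ln(1/L_t)\le\Lambda$, and so $\sum_tY_t\le2H(6K+\Lambda+\ln(4/\delta))$. Together with (10), this proves (b). □

With $\eta=1$, part (a) gives sample complexity $\tilde O(|S||A|H^2/\epsilon)$, although the algorithm is told neither $\epsilon$ nor $\delta$. This improves on BOLT's bound by a factor of order $H^2/\epsilon$. It is also below the order $|S||A|H^3/\epsilon^2$ that the PAC-MDP criterion requires in the worst case [14], which the earlier near-Bayesian bounds are not. A larger $\eta$ increases the bound only linearly.

Part (b) covers priors whose means are arbitrarily wrong. The cost is a factor of order $B+n_0$, up to logarithms.

### 3.2 Other Forms of Optimism and Other Priors

The same one-step argument lowers the parameters of the existing algorithms.

**Theorem 3.** *For FDMs, BOLT is optimistic whenever $\eta\ge\gamma H$, and BEB is optimistic whenever $\beta\ge H$.*

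*Proof.* In this proof, let $\mathcal T_b$ be BOLT's operator,

$$(\mathcal T_bQ)(s,a)=\frac{\eta\max_kx_k+\sum_k\alpha_kx_k}{n+\eta},\qquad x_k=R(s,a,k)+\gamma\max_{a'}Q(k,a').$$

It is a monotone contraction, and $\mathcal T_b(Q+c)=\mathcal T_bQ+\gamma c$ for constants $c$.

Fix $(s,a)$, and evaluate the $x_k$ at the fixed point $Q_b$. Let $q=Q_b(s,a)$ and $w=\max_kx_k-q\ge0$. Then $\sum_k\alpha_kx_k=nq-\eta w$. Set

$$h_j=\frac{H(x_j-q)_+}{n+\eta+1}.$$

The table $\mathcal T_{b^j}Q_b$ differs from $Q_b$ only at $(s,a)$, where the difference is $(x_j-q)/(n+\eta+1)\le(1-\gamma)h_j$. Hence $\mathcal T_{b^j}(Q_b+h_j)\le Q_b+h_j$, and (3) gives $Q_{b^j}\le Q_b+h_j$. Since $\sum_j\alpha_jh_j\le Hw$,

$$\sum_j\alpha_j\big(R(s,a,j)+\gamma V_{b^j}(j)\big)\le nq-\eta w+\gamma Hw\le nq .$$

This is the right inequality of (6) for BOLT. Optimism follows as in theorem 1.

For $\beta\ge H$, BEB's operator dominates that of equation (2) with $\eta=1$ on nonnegative tables. By the comparison principle, BEB's value is at least $\overline V_b$, and theorem 1 applies. □

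We next consider arbitrary priors. Let $X$ be a finite set of observable *outcomes*, with unknown probabilities $p_x$. Each pair $(s,a)$ has a set of outcomes $X(s,a)\subseteq X$ whose probabilities sum to one. The pair and the outcome determine the next state. Different pairs may share outcomes, and the prior on $(p_x)$ is arbitrary.

For $J\subseteq X$, let $M(J)=E\prod_{x\in J}p_x$, and define

$$\tilde p_x=\min\Big\{\frac{M(J\cup\{x\})}{M(J)}\ :\ J\subseteq X\setminus\{x\},\ M(J)>0\Big\}.$$

This is the smallest predicted probability of $x$ after observing each of the other outcomes *at most once*. Taking $J=\emptyset$ shows that $\sum_{x\in X(s,a)}\tilde p_x\le1$.

Consider the MDP in which outcome $x$ has probability $\tilde p_x$, and the remaining probability yields the return $z$. Let $\overline V$ and $\underline V$ be its optimal values for $z=H$ and $z=0$.

**Theorem 4.** *For every prior, $\underline V\le V^*\le\overline V$.*

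*Proof.* We first show that for all nonnegative integers $k_x$,

$$E\prod_xp_x^{k_x}\ge\prod_x\tilde p_x^{\,k_x}.\tag{11}$$

Let $J=\{x:k_x\ge1\}$. We may assume that $\tilde p_x>0$ on $J$. Adding the elements of $J$ one at a time gives $M(J)\ge\prod_{x\in J}\tilde p_x>0$.

Let $E_J$ denote expectation under the prior reweighted by $\prod_{x\in J}p_x/M(J)$. For $x\in J$,

$$E_J[1/p_x]\le\frac{M(J\setminus\{x\})}{M(J)}\le\frac1{\tilde p_x}.$$

By Jensen's inequality, $E_J\ln p_x\ge\ln\tilde p_x$. A second use of Jensen's inequality gives

$$E\prod_xp_x^{k_x}=M(J)\,E_J\prod_{x\in J}p_x^{k_x-1}\ge M(J)\prod_{x\in J}\tilde p_x^{\,k_x-1},$$

which proves (11).

Now fix a deterministic history-dependent policy and any nonnegative payoff function. The Bayesian expected discounted payoff is a sum, over finite outcome sequences, of nonnegative coefficients times moments $E\prod_xp_x^{k_x}$. Replacing each moment by $\prod_x\tilde p_x^{\,k_x}$ gives the policy's payoff in the model with $z=0$. By (11), this replacement cannot increase the sum.

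With payoff $R$, maximizing over policies gives $V^*\ge\underline V$. With payoff $1-R$, minimizing over policies gives $H-V^*\ge H-\overline V$. □

The minimum defining $\tilde p_x$ may be expensive to compute, but it is explicit for *tied Dirichlet* priors. These partition $X$ into groups with independent Dirichlet distributions, and each $X(s,a)$ is one group. For a group with $d$ positive counts and total $n$, we get $\tilde p_x=\alpha_x/(n+d-1)$. So $d-1$ ideal observations suffice, however widely the group is shared. For an FDM with full support, this argument would require $|S|-1$ observations, whereas theorem 1 requires only one.

## 4. EXACTLY SOLVED CHAIN PROBLEMS

In this section, we use two chain problems to show that the amounts of optimism found above are necessary. Each has a single action, so its Bayesian value can be calculated exactly.

The *short chain* has two states. From $S_1$, the agent either stays and receives reward 1, or falls to $S_2$ and receives reward 0. In $S_2$ it stays forever with reward 0. The counts at $S_1$ are $\mu$ for falling and $n-\mu$ for staying. We let the count of the loop at $S_2$ tend to infinity, so that the value of $S_2$ tends to zero in every model considered. Strict inequalities obtained in this limit also hold for large finite counts.

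The *tied chain* has $N+d-1$ consecutive states that share one group of $d\ge2$ outcomes. Outcome 1 has count $n-(d-1)\mu$, and each other outcome has count $\mu$. The agent completes the chain only if it sees outcome 1 exactly $N$ times and then outcomes $2,\dots,d$ in order. Completion, or any other outcome along the way, leads to an absorbing state. The completing transition has reward 0, and every other transition has reward 1.

### 4.1 Results

**Theorem 5.** *Fix any $0<\gamma<1$.*

*(a) For FDMs, the model (2) is not optimistic if $\eta<\gamma$.*

*(b) For FDMs, BOLT is not optimistic if $\eta<\gamma H$.*

*(c) For FDMs, BEB is not optimistic if $\beta<\gamma H/4$.*

*(d) For tied Dirichlet priors with $d$ outcomes, the model with $\eta$ ideal observations is not optimistic if $\eta<d-1$.*

*Proof.* In the short chain, define the relative loss $\ell=1-V(S_1)/H$. If the probability of falling is $p$, the loss is

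$$f(p)=\frac p{1-\gamma+\gamma p}=\sum_{k\ge0}\gamma^kp(1-p)^k .$$

The Bayesian loss is $\ell^*=Ef(p)$ with $p\sim\mathrm{Beta}(\mu,n-\mu)$. An optimistic model must have $\ell\le\ell^*$.

*(a) and (b).* We have $E[p(1-p)^k]=\mu(n-\mu)_k/(n)_{k+1}$. Therefore

$$\lim_{\mu\to0}\frac{\ell^*}\mu=\sum_{k\ge0}\frac{\gamma^k}{n+k}=\frac Hn-\frac{\gamma H^2}{n^2}+O(n^{-3}),\tag{12}$$

where the expansion is for $n\to\infty$ with $\gamma$ fixed.

BOLT directs its artificial observations at $S_1$ to staying. Solving the one-state Bellman equations gives

$$\ell_{\rm OIT}=\frac\mu{(1-\gamma)n+\eta+\gamma\mu},\qquad\ell_{\rm BOLT}=\frac\mu{(1-\gamma)(n+\eta)+\gamma\mu}.$$

As $\mu\to0$, the ratio $\ell/\mu$ tends to

$$\frac H{n+c}=\frac Hn-\frac{cH}{n^2}+O(n^{-3}),$$

with $c=\eta H$ for OIT and $c=\eta$ for BOLT. If $c<\gamma H$, this exceeds (12) for large $n$. Fixing such an $n$ and taking $\mu$ small gives $\ell>\ell^*$.

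*(c)* Let $\mu/n=\bar p=(1-\gamma)/(2-\gamma)$. Then $1-\gamma+\gamma\bar p=2\bar p$ and $1-\bar p=H\bar p$. Let $V_{\rm mean}=H(1-f(\bar p))$ be the value of the mean model.

We have $f''(\bar p)=-2\gamma(1-\gamma)/(2\bar p)^3$, while $\operatorname{Var}(p)=\bar p(1-\bar p)/(n+1)$ and $E|p-\bar p|^3=O(n^{-3/2})$. Taylor's theorem gives

$$V^*-V_{\rm mean}=\frac{\gamma H}{8\bar p\,n}+o(1/n)=\frac{\gamma(2-\gamma)H^2}{8n}+o(1/n).\tag{13}$$

BEB's value exceeds $V_{\rm mean}$ by $\beta/(2\bar p(n+1))$. For $\beta<\gamma H/4$ and large $n$, this is less than (13).

*(d)* In the tied chain, $H-V$ equals $\gamma^{N+d-2}$ times the probability of completion, both for the Bayesian value and for the model. As $\mu\to0$, the ratio of the Bayesian probability to the model's probability tends to

$$\frac{(n+\eta)^{N+d-1}}{n^N\prod_{k=0}^{d-2}(n+N+k)}=1+\frac1n\Big[\eta(N+d-1)-(d-1)N-\binom{d-1}2\Big]+O(n^{-2}).$$

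If $\eta<d-1$, the bracket is negative for large $N$. Fix such an $N$, then take $n$ large and $\mu$ small. The ratio is below one, so the model's value is below $V^*$. □

Table 1 collects the thresholds. The earlier values refer to planning truncated at $T$ steps, with $T\approx150$ at $\gamma=0.95$ in [3].

**Table 1. The amount of optimism that Bayesian planning requires**

| Form of optimism | Prior | Earlier sufficient value | Smallest valid value | At $\gamma=0.95$ |
|---|---|---|---|---|
| Reward bonus (BEB) | FDM | $2T^2$ | between $\gamma H/4$ and $H$ | 4.75 to 20 |
| Observations of real states (BOLT) | FDM | $T$ | exactly $\gamma/(1-\gamma)$ | 19 |
| Ideal observations (OIT) | FDM | – | exactly $\gamma$ | 0.95 |
| Ideal observations | tied, $d$ outcomes | – | exactly $d-1$ | $d-1$ |

The second row also limits adaptive schemes such as POT. A backup with at most $\eta$ artificial observations of real states is at most BOLT's backup with parameter $\eta$. Hence no scheme whose numbers stay below some $\eta<\gamma H$ is optimistic, however it adapts them. To remove the dependence on the horizon, one has to change where the artificial observations lead.

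In addition, equation (13) shows that the Bayesian value can differ from the mean model's value by order $H^2/n$. Thus an interval that contains both values, as ours does, cannot improve on the order of the width (8) as $\gamma\to1$.

## 5. CONCLUSION

We asked how much optimism can replace Bayesian planning, and we found exact answers. For independent Dirichlet priors, one ideal observation per state-action pair outweighs everything that the agent can gain from future learning. The threshold weight is $\gamma$. That weight is already needed to evaluate a two-state Markov chain, so neither optimal exploration nor a large state space adds anything to it. The resulting algorithm requires no tuning, and it is close to both standard and PUB Bayesian optimality on all but $\tilde O(|S||A|H^2/\epsilon)$ steps.

These results have limits. The thresholds are worst-case values, and a smaller amount of optimism may perform better on a particular task. We report no experiments, and we do not claim that the sample complexity is optimal among all algorithms. Moreover, closeness to the Bayesian policy does not imply optimality in the true MDP, since bonuses of order $1/n$ can abandon the truly best action [2, 15].

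Future work includes finding the exact constant for BEB, and deciding whether the factor $B$ is necessary under a misspecified prior. It would also be useful to know which other priors admit, as FDMs do, an amount of optimism that is independent of the number of outcomes.
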